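# Sharp Approximation Rates for Optimization-Inspired ReLU Networks: A Connection-Length Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—An OptDNN is a width-bounded network obtained from a first-order optimization algorithm by turning each gradient term into a trainable module. Wu, Xiao, Fang and Lin gave the depth bound $O(\varepsilon^{-(d+m-1)})$ for approximating Lipschitz maps from $[0,1]^d$ to $\mathbb R^m$, $m<d$, by such networks. We determine how far this bound can be lowered, for ReLU modules of fixed size, $d\ge2$, $m\le d$, and $L^p$ error with $p<\infty$. Suppose each step is an affine combination of boundedly many recent iterates plus boundedly many gradient terms, at least one of them recent. Then the optimal depth is $\Theta(\varepsilon^{-d/2})$. This covers Nesterov's method in its two-step form. For the same method written with all its past gradients, the optimal depth is $\Theta(\varepsilon^{-d/3})$. No OptDNN improves on the latter order, even with learned coefficients, well-posed implicit layers and unbounded weights. The main step is to show that the VC dimension at depth $L$ is $O(L^3)$, whereas the best general bound gives $O(L^3\log L)$. We remove the logarithm by an amortized count of activation patterns that uses the lengths of the skip connections.

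**Index Terms**—Approximation rate, lower bound, VC dimension, first-order optimization method, skip connection, width-bounded.

## 1 Introduction

Skip connections are part of most modern deep networks, and optimization algorithms offer a systematic way to choose them [1], [2]. In the framework of Wu et al. [1], one writes down a first-order method and substitutes a small trainable module for every gradient term. The resulting networks are called OptDNNs. Gradient descent gives ResNet, and one form of Nesterov's method gives a variant of DenseNet [3].

The quantitative guarantee of [1, Proposition 3] is that depth $O(\varepsilon^{-(d+m-1)})$ suffices for Lipschitz targets. This bound is the same for all admissible algorithms, and no lower bound accompanies it. The same work observes that two equivalent formulas for one algorithm produce different networks, which behave differently in experiments. This leads to our question:

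*What is the best approximation rate that an OptDNN can have, and does it depend on how the algorithm is written?*

Existing tools leave a gap on both sides. The optimal constructions for plain networks [4], [5] use extra hidden coordinates and overwrite them freely. An OptDNN has only $d$ coordinates, and its momentum terms keep old values alive. Lower bounds come from the VC dimension. A densely connected OptDNN has $P=\Theta(L^2)$ parameters, so the general estimate $O(PL\log P)$ of [6] gives $O(L^3\log L)$. For plain networks with this depth and parameter count, that estimate is attained [6]. Any improvement must therefore use the shape of the connections.

In this paper, we answer the question for ReLU modules of fixed size, Lipschitz targets and $L^p$ error. The dense network has many modules, but most of them are *long*: they read a state many layers before they write their output. A path through the network contains few long modules, which lowers the algebraic degree in their parameters. We also show that the cost of describing a long module can be spread over the layers that it spans. Together these two facts remove the logarithm.

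The paper makes three contributions.

(1) We prove that the OptDNNs of depth $L$, taken over all coefficients and weights at once, have VC dimension $O(L^3)$ and worst-case error $\Omega(L^{-3/d})$. Implicit layers are allowed if they are well posed. The bound refines to any given connection pattern.

(2) For $d\ge2$, $m\le d$ and $p<\infty$, we give a construction with state width exactly $d$ and one hidden unit per module. It applies whenever the skip terms are affine combinations of recent states and each step uses a recent gradient. No root condition is needed.

(3) In this setting we obtain exact orders. The two forms of Nesterov's method in [1] have optimal errors $\Theta(L^{-2/d})$ and $\Theta(L^{-3/d})$. Every exponent between these is the exact exponent of some connection pattern.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 states the theorems and explains their ingredients. Section 5 applies them to concrete architectures, and Section 6 lists what remains open. The proofs are in the appendices.

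## 2 Related Works

Two lines of work are closest to ours. Table 1 compares the rates.

### 2.1 Approximation Rates of Deep Networks

Lin and Jegelka [7] proved universality for ResNets of width $d$ with one unit per layer. Yarotsky [4] found the optimal rate $L^{-2/d}$ for plain networks of width $2d+10$, using the bit extraction method of Bartlett et al. [8]. Liu et al. [9] obtained this exponent for ResNets of constant width. Shen et al. [5] treated width and depth jointly, and smoother targets are studied in [10], [11]. Minimal widths of residual networks are considered in [12], and rates for continuous-time flows in [13], [14].

Our construction takes from [4], [8] the idea of storing increments of the target in the digits of a weight. We adapt it to $d$ coordinates and arbitrary momentum by making every operation reversible, in the manner of Bennett [15].

### 2.2 VC Dimension and Lower Bounds

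For a ReLU network with $P$ parameters, $U$ units and $L$ layers, the known bounds on the VC dimension are $O(PU)$ and $O(PL\log P)$ [6], [8], [16]. They rest on Warren's count of sign patterns [17]. For a dense OptDNN they give $O(L^4)$ and $O(L^3\log L)$. The passage from such bounds to $L^p$ lower bounds is developed in [10], [18].

We use two classical tools from real algebraic geometry. One locates a region by a maximal set of tight constraints [17], [19]. The other is Milnor's count of components [20], with variables of unequal degrees; see [21] for general bounds of that kind. To our knowledge, the amortization across layers in Theorem 3 is new, as is the resulting bound $O(L^3)$.

**TABLE 1.** Worst-case error for Lipschitz targets with ReLU networks of depth $L$. Our upper bounds require Assumption 1, $d\ge2$, $m\le d$ and $p<\infty$.

| Reference | Structure | Error |
|---|---|---|
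| Yarotsky [4] | Plain, width $2d+10$ | $\Theta(L^{-2/d})$ |
| Shen et al. [5] | Plain, width of order $N$ | $O((N^2L^2\log N)^{-1/d})$ |
| Wu et al. [1] | OptDNN with a root condition, $m<d$ | $O(L^{-1/(d+m-1)})$ |
| Implied by [6] | Any explicit OptDNN | $\Omega((L^3\log L)^{-1/d})$ |
| Ours | Any well-posed OptDNN | $\Omega(L^{-3/d})$ |
| Ours | Boundedly many gradients per step | $\Theta(L^{-2/d})$ |
| Ours | All past gradients in each step | $\Theta(L^{-3/d})$ |

## 3 The OptDNN Model

### 3.1 Preliminaries

Let $\sigma(t)=\max\{t,0\}$, and let $\log$ be the natural logarithm. The target class $\mathcal G$ consists of all $g:[0,1]^d\to[-1,1]^m$ such that
$$\|g(\mathbf x)-g(\mathbf x')\|_\infty\le\|\mathbf x-\mathbf x'\|_\infty .$$
We write $\|h\|_p$ for the $L^p([0,1]^d)$ norm of $\mathbf x\mapsto\|h(\mathbf x)\|_\infty$.

**Definition 1** (Worst-case error). *For a class $\mathcal H$ of networks, put*
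$$E(\mathcal H)=\sup_{g\in\mathcal G}\ \inf_{h\in\mathcal H}\|g-h\|_p .$$
*We denote by $\mathrm{VC}(\mathcal H)$ the VC dimension of the classifiers $\mathbf 1[h_1(\mathbf x)>0]$, $h\in\mathcal H$.*

### 3.2 Networks and Connection Patterns

Following [1], an algorithm $\mathscr A$ is a formula
$$\mathbf x_k=\sum_{i<k}\alpha_i^k\mathbf x_i+\sum_{i\le k}\beta_i^k\nabla f(\mathbf x_i).$$
Its network of depth $L$ starts from the input $\mathbf z_0\in\mathbb R^d$ and computes
$$\mathbf z_k=\sum_{i<k}\alpha_i^k\mathbf z_i+\sum_{i\le k}\beta_i^kT_i^k(\mathbf z_i),\qquad 1\le k\le L. \tag{1}$$
Each module $T_i^k(\mathbf z)=\mathbf V_i^k\sigma(\mathbf W_i^k\mathbf z+\mathbf b_i^k)$ has $q$ hidden units and its own real weights. The output is a trainable affine function of $\mathbf z_L$.

Layer $k$ is implicit if $\beta_k^k\ne0$. We always require it to be *well posed*, meaning that $\mathbf z\mapsto\mathbf z-\beta_k^kT_k^k(\mathbf z)$ is a bijection of $\mathbb R^d$. The resulting class of functions is $\mathcal H_L(\mathscr A)$.

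For the lower bound we also let the coefficients be learned.

**Definition 2** (Connection pattern). *A pattern is a set $\mathcal E$ of pairs $(i,k)$ with $0\le i\le k\le L$ and $k\ge1$, containing every pair $(k-1,k)$. The length of $e=(i,k)$ is $|e|=\max\{1,k-i\}$. Put*
$$M=|\mathcal E|,\qquad S=\sum_{e\in\mathcal E}\log\frac{3L}{|e|}.$$
*A class of networks (1) has pattern $\mathcal E$ if, for each $(i,k)\notin\mathcal E$, we have $\beta_i^k=0$ and the coefficient $\alpha_i^k$ is the same for all its members.*

The upper bound uses the following conditions.

**Assumption 1.** *There is an integer $s\ge1$ such that:*

1) *$\sum_{i<k}\alpha_i^k=1$ for every $k$;*
2) *$\alpha_i^k=0$ whenever $i<k-s$;*
3) *for every $k\ge s$, some $i\in[k-s,k]$ has $\beta_i^k\ne0$.*

These correspond to the first two conditions of [1, Assumption 2], with the nonzero gradient term required to be recent. The root condition imposed there is dropped. Other gradient terms may reach arbitrarily far back.

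### 3.3 Examples

**Short-Memory Methods.** Gradient descent, the heavy ball method with any momentum, and the proximal point method satisfy Assumption 1. Each has one gradient term per step.

**Two Forms of Nesterov's Method.** Let $\mu_1=0$ and $\mu_k>0$ for $k\ge2$ be the usual momentum coefficients. The query points satisfy
$$\mathbf x_k=(1+\mu_k)\big(\mathbf x_{k-1}-\nabla f(\mathbf x_{k-1})\big)-\mu_k\big(\mathbf x_{k-2}-\nabla f(\mathbf x_{k-2})\big). \tag{2}$$
Expanding the recursion for $\mathbf x_k-\mathbf x_{k-1}$ gives
$$\mathbf x_k=\mathbf x_{k-1}-(1+\mu_k)\nabla f(\mathbf x_{k-1})-\sum_{i=1}^{k-2}\mu_{i+1}\cdots\mu_k\nabla f(\mathbf x_i). \tag{3}$$
Both formulas appear in [1, Appendix C.1], where the network of (3) is named OptDNN-AGD2. They generate the same iterates, and both satisfy Assumption 1.

## 4 The Approximation Rate of OptDNN

Subsection 4.1 states the two main theorems. Subsections 4.2 and 4.3 present the tools for the lower and the upper bound.

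### 4.1 Main Results

**Theorem 1.** *Let $d,m,q\ge1$ and $1\le p\le\infty$. Let $\mathcal H$ be a class of well-posed ReLU networks (1) with pattern $\mathcal E$, and put $\mathcal C=\min\{LS,M^2\}$. Then*
$$\mathrm{VC}(\mathcal H)\le C\,\mathcal C,\qquad E(\mathcal H)\ge c\,\mathcal C^{-1/d},$$
*where $c,C>0$ depend only on $d$ and $q$. Moreover, $\mathcal C\le4L^3$ for every pattern.*

The full pattern places no restriction on the coefficients. The bound $\Omega(L^{-3/d})$ therefore holds even if the algorithm is chosen after seeing the target.

**Theorem 2.** *Let $d\ge2$, $1\le m\le d$, $q\ge1$ and $1\le p<\infty$. Let $\mathscr A$ satisfy Assumption 1. Let $w\ge1$ be an integer such that every $k\in[L/2,L]$ has at least $w$ indices $i\in[k/2,k]$ with $\beta_i^k\ne0$. Then*
$$E(\mathcal H_L(\mathscr A))\le C\,(wL^2)^{-1/d},$$
*where $C$ depends only on $d$ and $s$.*

For $L\ge4s$, the choice $w=1$ is always available. Hence depth $O(\varepsilon^{-d/2})$ suffices under Assumption 1 alone, including when $m=d$.

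### 4.2 Counting Activation Patterns

Let $\theta\in\mathbb R^P$ be a parameter vector. Give each $\theta_j$ a positive integer *grade* $\omega_j$. The graded degree of a monomial $\prod_j\theta_j^{n_j}$ is $\sum_j\omega_jn_j$. The graded degree of a polynomial is the largest graded degree of its monomials.

**Definition 3** (Test scheme). *A test scheme of height $H$ consists of $U$ tests. Each test $u$ has an integer release level $a(u)$ and an integer deadline $b(u)$, with $0\le a(u)<b(u)\le H$. At most $Q$ tests share the same release level and deadline.*

*On an input $\mathbf x$, the outcome of $u$ is $\mathbf 1[f_u(\theta)>0]$. The polynomial $f_u$ may depend on $\mathbf x$ and on the outcomes, for this input, of the tests with deadline at most $a(u)$. Its graded degree is at most $\Delta$, where $\Delta\ge\max_j\omega_j$.*

A hidden unit of $T_i^k$ gives such a test. It can be evaluated once $\mathbf z_i$ is known, but its outcome is not needed until layer $k$.

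Let $\Pi(n)$ be the largest number of arrays of outcomes that occur on $n$ fixed inputs as $\theta$ varies.

**Theorem 3.** *For every test scheme, with $\Gamma=\prod_{j=1}^P(2\Delta/\omega_j)$,*
$$\Pi(n)\le(1+nU)^P\,\Gamma\,\Pi(P),\qquad \Pi(P)\le\Big(\Gamma\,e^{(4Q+1)P}\Big)^H .$$

The proof describes the outcomes up to each level by at most $P$ tight constraints and one connected component of their solution set. In a dense network, naming these constraints afresh at every level would cost $P\log L$ bits per level. We instead choose them from the last level backward, and keep each one until its release level is reached. A constraint kept for $t$ levels then costs $O(t)$ bits in total.

The choice of component costs $\log\Gamma$ per level. We grade each parameter by the length of its connection. The lengths along a path add up to $O(L)$, so $\Delta=O(L)$ and $\log\Gamma=O(S)$. For the dense pattern this is $O(P)$, whereas ordinary degrees would give $P\log L$.

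### 4.3 Computing with $d$ Coordinates

We treat the coordinates of the state as registers $y_1,\dots,y_d$. A *term* is a function $t\mapsto c\,\sigma(at+b)$.

**Definition 4** (Table move). *A table move of size $r$ replaces $y_j$ by $y_j+\phi(y_i)$, where $i\ne j$. The continuous function $\phi$ takes prescribed constant values on $r$ disjoint compact intervals. It is affine between consecutive intervals and constant beyond the outer ones.*

Such a $\phi$ is a sum of at most $2r$ terms. Its absolute value never exceeds the largest absolute prescribed value.

The next result shows that the effect of momentum can be cancelled exactly in $s$ layers, as in classical deadbeat control.

**Proposition 1.** *Let Assumption 1 hold, let $l\ge s$, and suppose $\mathbf z_{l-s}=\dots=\mathbf z_{l-1}=\mathbf y$ as functions of the input. Let $\psi$ be a sum of $r$ terms and let $i\ne j$. Suppose each of the layers $l,\dots,l+s-1$ has $r$ modules, each reading a state that either has index at least $l$ or has $i$-th coordinate $y_i$. Then the weights of these layers can be chosen so that*
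$$\mathbf z_l=\dots=\mathbf z_{l+s-1}=\mathbf y+\psi(y_i)\mathbf e_j .$$
*For $r=1$ the condition on the modules always holds.*

Next, fix a unit $\eta>0$ and integer radices $B_1,\dots,B_t\ge2$. A number $y\in(0,\eta B_1\cdots B_t)$ has digits $a_1,\dots,a_t$, defined by
$$\lfloor y/\eta\rfloor=a_1+B_1a_2+\dots+B_1\cdots B_{t-1}a_t,\qquad 0\le a_l<B_l .$$

**Proposition 2.** *Let $Y$ be a compact subset of $(0,\eta B_1\cdots B_t)\setminus\eta\mathbb Z$. Let $R>0$, $i\ne j$, and $\phi_l:\{0,\dots,B_l-1\}\to\mathbb R$. There are table moves on $y_i,y_j$, of total size at most $4\sum_lB_l$, with the following effect. Whenever $y_i\in Y$ and $|y_j|\le R$, they add $\sum_l\phi_l(a_l)$ to $y_j$ and restore $y_i$, where the $a_l$ are the digits of $y_i$. The prescribed values of the tables do not depend on $Y$.*

To prove Theorem 2, we first compute the index of the grid cell that contains the input. About $wL$ modules then look up a word of about $L$ digits, and Proposition 2 decodes it. In total the network stores about $wL^2$ increments of the target.

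## 5 Consequences for Concrete Architectures

**Corollary 1.** *Fix $d\ge2$, $1\le m\le d$, $q\ge1$ and $1\le p<\infty$, and write $E_L=E(\mathcal H_L(\mathscr A))$. In 1)–3), let $\mathscr A$ satisfy Assumption 1.*

1) *If the number of gradient terms per step is bounded, then $E_L=\Theta(L^{-2/d})$. This covers gradient descent, the heavy ball method, the proximal point method and formula (2).*
2) *If $\beta_i^k\ne0$ whenever $k/2\le i<k$, then $E_L=\Theta(L^{-3/d})$ and the VC dimension is $\Theta(L^3)$. This covers formula (3).*
3) *Let $0<\gamma<1$ and $w_k=\lfloor k^\gamma/2\rfloor$. Suppose step $k$ uses exactly the gradients with indices $k-1$ and $k-\lfloor ak/(2w_k)\rfloor$, $1\le a\le w_k$. Then $E_L=\Theta(L^{-(2+\gamma)/d})$.*
4) *Let $q\ge d+1$. Every explicit algorithm with $\sum_i\alpha_i^k=1$ and $\beta_{k-1}^k\ne0$ for all $k$ has an equivalent formula with $E_L=\Theta(L^{-3/d})$.*

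Thus OptDNN-AGD2 has the best possible order in the whole framework. Its advantage comes from the number of independent modules in formula (3). By part 4), with $q\ge d+1$, a rewriting of plain gradient descent has the same advantage.

**Comparison with plain networks.** Shen et al. [5] show that plain ReLU networks of width $O(N)$ and depth $O(L)$ approximate scalar Lipschitz functions with $L^p$ error $O((N^2L^2\log N)^{-1/d})$. Taking $N$ of order $\sqrt L$ gives $O(L^2)$ parameters and error $O((L^3\log L)^{-1/d})$. By Theorem 1, a dense OptDNN is asymptotically less accurate than a plain network with the same order of depth and parameter count. The bound of [6] cannot detect this separation.

## 6 Conclusion and Future Work

For ReLU modules of fixed size and $L^p$ error, the depth exponent $d+m-1$ of [1] can be lowered to $d/2$ under Assumption 1. It can be lowered to $d/3$ by a suitable formula for the algorithm. The order $\varepsilon^{-d/3}$ cannot be improved within the framework.

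These results concern expressive power at a given depth. The constructions use large weights of high precision and say nothing about training. Measured by parameter count, the short-memory networks are the more efficient ones.

Our bounds do not meet for every pattern. If each step uses the last $w$ gradients and $1\ll w\ll L$, a factor of at most $O((\log(3L/w))^{1/d})$ remains. We have also not treated smooth activations, or upper bounds in the uniform norm.

## Appendix A: Background

The two lemmas here are versions of known results. We prove them in the forms that we need.

### A.1 Components of a Real Algebraic Set

**Lemma 1** (cf. [20], [21]). *The common real zero set $Z$ of finitely many polynomials of graded degree at most $\Delta$, where $\Delta\ge\max_j\omega_j$, has at most $\Gamma=\prod_j(2\Delta/\omega_j)$ connected components.*

*Proof.* Let $F$ be the sum of the squares of the polynomials. A real algebraic set has finitely many components [19]; call them $Z_1,\dots,Z_r$. Choose $R$ so that each meets the open Euclidean ball of radius $R$. Their intersections with the closed ball are disjoint compact sets, so they have disjoint open neighborhoods $O_1,\dots,O_r$.

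Put $F_\delta=F+\delta\|\theta\|_2^2$. On the closed ball, $F$ is bounded away from zero outside $\bigcup_aO_a$. Hence, for small $\delta>0$, the set $\{F_\delta<\delta R^2\}$ lies in $\bigcup_aO_a$. Its intersection with each $O_a$ is nonempty, bounded and open, and $F_\delta=\delta R^2$ on the boundary of that intersection.

For every sufficiently small vector $\lambda$, the function $F_\delta-\lambda^\top\theta$ therefore has a local minimum in each $O_a$. By Sard's theorem we may take $\lambda$ to be a regular value of $\nabla F_\delta$. The system $\nabla F_\delta=\lambda$ then has at least $r$ nondegenerate real solutions. Its $P$ equations have graded degree at most $2\Delta$.

Translate the variables so that none of these $r$ solutions has a zero coordinate. This does not increase graded degrees. Now substitute $\theta_j=\zeta_j^{\omega_j}$. The new equations have ordinary degree at most $2\Delta$, and they have at least $r\prod_j\omega_j$ nondegenerate complex solutions. Bézout's theorem gives $r\prod_j\omega_j\le(2\Delta)^P$. □

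### A.2 From Sign Vectors to $L^p$ Error

**Lemma 2** (cf. [10], [18]). *Let $N\ge1$ be an integer and $n=N^d$. Suppose that on any $n$ inputs, the class $\mathcal H$ produces at most $\frac12e^{n/8}$ vectors $(\mathbf 1[h_1(\mathbf x_j)>0])_{j\le n}$. Then $E(\mathcal H)\ge2^{-d}/(32N)$ for all $1\le p\le\infty$.*

*Proof.* Divide the cube into $n$ cells of side $1/N$, indexed by $\mathbf c\in\{0,\dots,N-1\}^d$. Give the cells independent uniform signs $\xi_{\mathbf c}$. On each cell, let the first coordinate of $g_\xi$ be $\xi_{\mathbf c}$ times the $\ell^\infty$ distance to the cell boundary. Let the other coordinates be zero. Then $g_\xi\in\mathcal G$. Choose any $h_\xi\in\mathcal H$ for each $\xi$.

Fix $\mathbf v\in[1/4,3/4]^d$ and consider the $n$ points $(\mathbf c+\mathbf v)/N$. By Hoeffding's inequality, $\xi$ differs from a given sign vector in at most $n/4$ places with probability at most $e^{-n/8}$. So with probability at least $1/2$, it differs from every vector produced by $\mathcal H$ in more than $n/4$ places.

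The expected number of these points at which $h_\xi$ has the wrong sign is thus at least $n/8$. At each of them the error is at least $1/(4N)$. Integrating over $\mathbf v$ gives
$$\mathbb E\|g_\xi-h_\xi\|_1\ge2^{-d}\cdot\frac18\cdot\frac1{4N}.$$
The $h_\xi$ were arbitrary, and $\|\cdot\|_p\ge\|\cdot\|_1$. □

## Appendix B: Proofs

### B.1 Proof of Theorem 3

Fix $n$ inputs. In this proof, a "test" means a test together with one of these inputs, so there are $nU$ tests. Let $\mathcal S_k$ be the set of tests with deadline at most $k$.

**Constraints.** For each array $\pi$ of outcomes that occurs, choose a parameter $\theta_\pi$ that produces it. Write $f_u^\pi$ for the polynomial used by $u$ under $\pi$. Let $\epsilon>0$ be smaller than every positive number among the finitely many values $f_u^\pi(\theta_\pi)$.

Choose thresholds $\tau_{u,0}\in(0,\epsilon/2)$ and $\tau_{u,1}\in(\epsilon/2,\epsilon)$. The *constraint* of $u$ under $\pi$ is
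$$f_u^\pi(\theta)\ge\tau_{u,1}\ \text{ if }\pi(u)=1,\qquad f_u^\pi(\theta)\le\tau_{u,0}\ \text{ if }\pi(u)=0 .$$
The point $\theta_\pi$ satisfies all of these constraints.

For a set $\mathcal S$ of tests, let $K^\pi(\mathcal S)$ be the set where their constraints hold. Let $Z^\pi(\mathcal S)$ be the set where they all hold with equality. By Lemma 1, $Z^\pi(\mathcal S)$ has at most $\Gamma$ components.

The image of a polynomial map $\mathbb R^P\to\mathbb R^{P+1}$ has measure zero. We can therefore choose the thresholds so that, for every $\pi$,
$$Z^\pi(\mathcal S)=\emptyset\quad\text{whenever }|\mathcal S|>P. \tag{4}$$

We use two facts.

*(F1) Suppose $K^\pi(\mathcal S)\cap Z^\pi(\mathcal B^\circ)\ne\emptyset$. Then there is a set $\mathcal B$ with $\mathcal B^\circ\subset\mathcal B\subset\mathcal B^\circ\cup\mathcal S$ and $|\mathcal B|\le P$ such that some component of $Z^\pi(\mathcal B)$ lies in $K^\pi(\mathcal S)$.*

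To see this, take $\mathcal B$ maximal subject to these inclusions and to $K^\pi(\mathcal S)\cap Z^\pi(\mathcal B)\ne\emptyset$. By maximality, the constraints in $\mathcal S\setminus\mathcal B$ are strict at every point of the intersection. So the intersection is both open and closed in $Z^\pi(\mathcal B)$, and it contains a component. The size bound follows from (4).

*(F2) If $K^\pi(\mathcal S_k)$ meets $K^{\pi'}(\mathcal S_k)$, then $\pi=\pi'$ on $\mathcal S_k$.*

Otherwise, take a test of smallest deadline on which they differ. It uses the same polynomial under both arrays, and its two constraints are incompatible.

**Reduction to $P$ inputs.** Apply (F1) with $\mathcal S=\mathcal S_H$ and $\mathcal B^\circ=\emptyset$. There are at most $(1+nU)^P$ choices for $\mathcal B$. Its tests involve at most $P$ inputs, and $\pi$ has at most $\Pi(P)$ possible restrictions to those inputs. These data determine $Z^\pi(\mathcal B)$. By (F2), the chosen component then determines $\pi$. This proves the first inequality.

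**Backward selection.** Now let $n=P$. For each $\pi$ we construct sets $\mathcal B_H,\dots,\mathcal B_1$, in this order. Put $\mathcal B_H^\circ=\emptyset$ and, for $k<H$,
$$\mathcal B_k^\circ=\{u\in\mathcal B_{k+1}:a(u)<k\}.$$
Obtain $\mathcal B_k$ by applying (F1) to $\mathcal S_k$ and $\mathcal B_k^\circ$. For $k=H$ the hypothesis of (F1) holds because of $\theta_\pi$. For $k<H$ it holds because
$$K^\pi(\mathcal S_k)\cap Z^\pi(\mathcal B_k^\circ)\supset K^\pi(\mathcal S_{k+1})\cap Z^\pi(\mathcal B_{k+1})\ne\emptyset .$$
Every $u\in\mathcal B_k$ has $a(u)<k$, and $|\mathcal B_k|\le P$.

For each $u\in\mathcal B_k\setminus\mathcal B_k^\circ$, write down the *record* $(k,u,\pi(u))$ and give it the cost $k-a(u)\ge1$. This test belongs to $\mathcal B_l$ exactly when $a(u)<l\le k$. Hence the records determine all the sets $\mathcal B_l$ and the outcomes on them. Their total cost is
$$\sum_{l=1}^H|\mathcal B_l|\le PH. \tag{5}$$

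**Counting the records.** A record with first entry $k$ and cost $t$ has $a(u)=k-t$. Since $u\in\mathcal S_k$, it also has $k-t<b(u)\le k$. There are therefore at most $2PQt$ possible records of this kind.

Give a set of records the weight $2^{-\text{total cost}}$. By (5), every set that arises has weight at least $2^{-PH}$. Summing the weights of all sets, and using $\sum_{t\ge1}t2^{-t}=2$, we find that the number of sets that arise is at most
$$2^{PH}\prod_{k=1}^H\prod_{t\ge1}(1+2^{-t})^{2PQt}\le2^{PH}e^{4PQH}.$$

**Forward decoding.** Fix the set of records, and suppose that $\pi$ is known on $\mathcal S_{k-1}$. All tests in $\mathcal B_k$ have release level at most $k-1$, so their polynomials are known. Their outcomes are in the records. Thus $Z^\pi(\mathcal B_k)$ is known.

One of its at most $\Gamma$ components lies in $K^\pi(\mathcal S_k)$. By (F2), that component determines $\pi$ on $\mathcal S_k$. Starting from $\mathcal S_0=\emptyset$, we conclude that at most $\Gamma^H$ arrays share a set of records. This proves the second inequality. □

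### B.2 Proof of Theorem 1

Constants in this proof depend only on $d$ and $q$.

**Parameters.** Absorb each $\beta_i^k$ into $\mathbf V_i^k$. The parameters are the module weights and coefficients $\alpha_i^k$ on $\mathcal E$, together with the $d+1$ readout parameters of $h_1$. Hence $P=O(M)$. Give the parameters on a connection $e$ the grade $|e|$, and give the readout parameters the grade $L$.

**Tests.** We build a scheme of height $H=2L+1$. For $(i,k)\in\mathcal E$ with $i<k$, test whether each unit of $T_i^k$ is active. These tests have release level $2i$ and deadline $2k-1$. With the earlier tests, they determine the formula for $\tilde{\mathbf z}_k$, the sum of the terms of (1) with $i<k$.

If $(k,k)\in\mathcal E$, it remains to solve
$$\mathbf z_k=\tilde{\mathbf z}_k+\mathbf V\sigma(\mathbf W\mathbf z_k+\mathbf b).$$
For a diagonal $0/1$ matrix $\mathbf D$, put
$$\mathbf A_{\mathbf D}=\mathbf I-\mathbf V\mathbf D\mathbf W,\qquad \mathbf z^{\mathbf D}=\mathbf A_{\mathbf D}^{-1}(\tilde{\mathbf z}_k+\mathbf V\mathbf D\mathbf b).$$
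Call $\mathbf D$ *valid* if $\det\mathbf A_{\mathbf D}\ne0$ and $\sigma(\mathbf W\mathbf z^{\mathbf D}+\mathbf b)=\mathbf D(\mathbf W\mathbf z^{\mathbf D}+\mathbf b)$. Validity is decided by $q+1$ tests. One asks whether $(\det\mathbf A_{\mathbf D})^2>0$, and the others ask whether a preactivation has strictly the wrong sign. Include these tests for every $\mathbf D$, with release level $2k-1$ and deadline $2k$.

In a well-posed layer a valid $\mathbf D$ exists. Indeed, $\mathbf z_k$ lies in the closure of an open set with a constant activation pattern $\mathbf D$, and injectivity on that set makes $\mathbf A_{\mathbf D}$ invertible. By uniqueness of the solution, every valid $\mathbf D$ gives $\mathbf z^{\mathbf D}=\mathbf z_k$.

The scheme continues with the first valid matrix, which we call $\mathbf D_k$. If there is none, or if $(k,k)\notin\mathcal E$, it uses $\mathbf D_k=0$ and $\mathbf A_{\mathbf D_k}=\mathbf I$. The last test asks whether $h_1>0$, with release level $2L$ and deadline $2L+1$. We may take $Q=2^q(q+1)$, and $U=O(M)$.

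**Degrees.** Fix the outcomes, and put $\chi_k=\prod_{l\le k}\det\mathbf A_{\mathbf D_l}$, where each factor uses the weights of its own layer. Each factor has graded degree at most $2d$. We claim that $\chi_k\mathbf z_k$ is a polynomial of graded degree at most $(2d+2)k$.

This holds for $k=0$. By induction, the contribution of an index $i<k$ to $\chi_{k-1}\tilde{\mathbf z}_k$ has graded degree at most
$$(2d+2)i+2d(k-1-i)+2(k-i)=(2d+2)k-2d .$$
The three summands account for $\chi_i\mathbf z_i$, for $\chi_{k-1}/\chi_i$, and for the at most two parameters used on the connection $(i,k)$. The term $\chi_{k-1}\mathbf V\mathbf D\mathbf b$ obeys the same bound. Multiplication by the adjugate of $\mathbf A_{\mathbf D}$ adds at most $2d$. This proves the claim, and the same bound for each candidate $\mathbf z^{\mathbf D}$ with its own denominator.

Apart from the determinant tests, each test concerns an affine function of a state or a candidate, with coefficients of grade at most $L$. Multiply this function by the square of its denominator. The result is a polynomial of graded degree at most $\Delta=(4d+3)L$, with the same sign wherever the denominator is nonzero. The determinant tests also satisfy this degree bound.

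Since $\log(3L/|e|)\ge1$ for every connection, it follows that $\log\Gamma=O(S)$.

**Conclusion.** We have $L\le M\le2L^2$ and $M\le S\le M\log(3L)$. In particular, $\mathcal C\ge ML$. Theorem 3 gives $\log\Pi(P)=O(LS)$. The trivial bound $\Pi(P)\le2^{PU}$ gives $\log\Pi(P)=O(M^2)$. The first inequality of Theorem 3 now yields
$$\log\Pi(n)\le C_1(M\log n+\mathcal C).$$

Because $\log\mathcal C=O(L)$, we have $M\log\mathcal C=O(\mathcal C)$. Hence there is a constant $C_2$ such that $\Pi(n)\le\frac12e^{n/8}$ for all $n\ge C_2\mathcal C$. No set of such a size is shattered, which proves the VC bound. Lemma 2 with $N=\lceil(C_2\mathcal C)^{1/d}\rceil$ proves the error bound.

Finally, at most $L$ pairs have any given value of $k-i$. Using $L!\ge(L/e)^L$, we obtain
$$S\le L\log(3L)+L\sum_{t=1}^L\log\frac{3L}t\le L\log(3L)+L^2\log(3e)\le4L^2 .$$
Thus $\mathcal C\le4L^3$. □

### B.3 Proof of Proposition 1

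We use induction on $k=l,\dots,l+s-1$. By conditions 1) and 2) of Assumption 1, the skip terms of layer $k$ add up to
$$\mathbf y+c_k\psi(y_i)\mathbf e_j,\qquad c_k=\sum_{l\le t<k}\alpha_t^k .$$
Assign one term of $\psi$ to each of the $r$ modules. Let the module read coordinate $i$ and write to coordinate $j$. Scale it so that, after multiplication by its coefficient $\beta$, it contributes $1-c_k$ times that term. Set all other units and modules to zero.

No module changes coordinate $i$, so each of the $r$ modules reads the value $y_i$. Hence $\mathbf z_k=\mathbf y+\psi(y_i)\mathbf e_j$. An implicit module of this form is well posed, because it reads one coordinate and writes another.

For $r=1$, condition 3) supplies a module that reads a state of index at least $k-s\ge l-s$. □

### B.4 Proof of Proposition 2

We use induction on $t$. For $t=0$ there is nothing to do. For $t\ge1$, put
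$$R'=R+\sum_l\max|\phi_l|,\qquad \eta'=\eta B_1\cdots B_{t-1}.$$
Carry out the following operations.

1) Add $3R'a_t$ to $y_j$, reading $a_t$ from $y_i$.
2) Subtract $\eta'a_t$ from $y_i$, reading $a_t$ from $y_j$.
3) Add $\sum_{l<t}\phi_l(a_l)$ to $y_j$, by the induction hypothesis.
4) Add $\eta'a_t$ to $y_i$, reading $a_t$ from $y_j$.
5) Add $\phi_t(a_t)-3R'a_t$ to $y_j$, reading $a_t$ from $y_i$.

The sets $Y\cap(\eta'a,\eta'(a+1))$ lie in disjoint compact intervals. So 1) and 5) are table moves of size $B_t$. In 2) and 4), the register $y_j$ lies in $[3R'a_t-R',\,3R'a_t+R']$. These intervals are disjoint for distinct digits, so those operations are also table moves of size $B_t$.

After 2), the register $y_i$ lies in a compact subset of $(0,\eta')\setminus\eta\mathbb Z$ and has digits $a_1,\dots,a_{t-1}$. Also $|y_j|\le3R'B_t$. The induction hypothesis therefore applies in 3). None of the prescribed values depends on $Y$. □

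### B.5 Proof of Theorem 2

Pad $g$ with zero coordinates so that $m=d$. Let $N=2^\nu$ with $\nu\ge1$. Let $\ell\ge2$ be a power of two that divides $(2N)^d$. Both numbers are chosen at the end.

Let $\Omega$ be a compact set of points of $(0,1)^d$ with no coordinate in $N^{-1}\mathbb Z$. We first describe table moves that approximate $g$ on $\Omega$. Between the operations below, each register equals $x_i$ plus a nonnegative integer whose bound does not depend on $\Omega$. Proposition 2 therefore applies with unit $1/N$ or $1$.

**Encoding the target.** Extend $g$ to be even and $2$-periodic in each variable. The extension is still $1$-Lipschitz. For an integer $0\le I<(2N)^d$ with base-$2N$ digits $\mathbf c=(c_1,\dots,c_d)$, put
$$G(I)=\lfloor Ng(\mathbf c/N)\rfloor\in\{-N,\dots,N\}^d .$$
From $I-1$ to $I$, each digit changes by $0$ or $1$ modulo $2N$. Hence $G(I)-G(I-1)\in\{-1,0,1\}^d$.

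For $0\le u<(2N)^d/\ell$ and $1\le t<\ell$, let
$$\delta_{u,t}=G(u\ell+t)-G(u\ell+t-1).$$
Let $\delta_{u,\ell},\dots,\delta_{u,\ell+\nu}\in\{-1,0,1\}^d$ be the balanced ternary digits of $G(u\ell)$. For $0\le r<\ell$ we then have
$$G(u\ell+r)=\sum_{t=1}^{\ell-1}\mathbf 1[t\le r]\,\delta_{u,t}+\sum_{t=\ell}^{\ell+\nu}3^{t-\ell}\delta_{u,t}. \tag{6}$$
Fix a bijection $\kappa:\{-1,0,1\}^d\to\{0,\dots,3^d-1\}$. Put $B=2\cdot3^d$ and
$$\mathrm{word}(u)=\sum_{t=1}^{\ell+\nu}2\kappa(\delta_{u,t})B^{t-1}.$$

**Step 1: the cell index.** Let $J=\sum_{i=1}^d(2N)^{i-1}\lfloor Nx_i\rfloor$. We apply Proposition 2 with unit $1/N$ and binary digits.

First add $\lfloor Nx_1\rfloor$ to $y_2$. Now $J$ is a linear function of the digits of $y_2,\dots,y_d$, so we can add $J$ to $y_1$. Finally, subtract $\lfloor Nx_1\rfloor$ from $y_2$, using the lowest $\nu$ digits of $y_1$.

We now have $y_1=x_1+J$ and $y_i=x_i$ for $i\ge2$. These moves have total size $O(\nu)$.

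**Step 2: the lookup.** Write $J=u\ell+r$ with $0\le r<\ell$. One table move of size $(2N)^d/\ell$ reads $u=\lfloor y_1/\ell\rfloor$ and adds $\mathrm{word}(u)$ to $y_2$.

**Step 3: marking the digits.** The number $r$ is the lowest digit of $y_1$ for unit $1$ and radices $(\ell,2,\dots,2)$. Use Proposition 2 to add $\sum_{t=1}^rB^{t-1}$ to $y_2$. The $t$-th base-$B$ digit of $y_2$ becomes
$$2\kappa(\delta_{u,t})+\mathbf 1[t\le r].$$
By (6), each of the integers $n_j=G_j(J)+N\in[0,2N]$ is now a sum of functions of single digits of $y_2$.

**Step 4: the output.** Let $\Lambda$ be the least power of two that exceeds $B^{\ell+\nu}+(2N)^d(2N+1)$. Reading the digits of $y_2$, add $(2N)^dn_2$ to $y_1$, and add $\Lambda n_j$ to $y_j$ for each $j\ne2$. Then
$$\lfloor y_1\rfloor=J+(2N)^dn_2+\Lambda n_1 .$$
The three summands occupy disjoint binary positions. So $n_2$ is a linear function of the binary digits of $y_1$, and we can add $\Lambda n_2$ to $y_2$. Since $\log\Lambda=O(\ell+\nu)$, Steps 3 and 4 have total size $O(\ell+\nu)$.

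Now $0\le y_j-\Lambda n_j\le\Lambda$ for every $j$. Take the readout $h_j=y_j/(\Lambda N)-1$. Both $h_j(\mathbf x)$ and $g_j(\lfloor N\mathbf x\rfloor/N)$ lie in $[G_j(J)/N,\,(G_j(J)+1)/N]$. Therefore
$$\|h(\mathbf x)-g(\mathbf x)\|_\infty\le2/N\qquad(\mathbf x\in\Omega).$$

On the whole cube, each register is bounded in absolute value by $1$ plus the sum, over all moves, of the largest absolute prescribed value. This bound and the readout do not depend on $\Omega$. The complement of $\Omega$ can have arbitrarily small measure, and $p<\infty$. We can thus choose $\Omega$ so that $\|h-g\|_p\le3/N$.

**Placing the moves in the network.** Set the modules of the first $s$ layers to zero, so that $\mathbf z_0=\dots=\mathbf z_s$. Once $s$ consecutive states agree, layers with zero modules preserve their common value. By Proposition 1, any single term can be executed in $s$ layers.

Execute Step 1 one term at a time, finishing by layer $L/4$. This takes $O(s\nu)$ layers.

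Execute Step 2 in the layers $L/2<k\le3L/4$, with $w$ terms at a time. Each of these layers has $w$ modules that read states of index at least $k/2>L/4$. In all of those states, the first coordinate has the value that it had after Step 1. So Proposition 1 applies, and this step takes at most $s\lceil2(2N)^d/(\ell w)\rceil$ layers.

Execute Steps 3 and 4 one term at a time in the last quarter of the network. They take $O(s(\ell+\nu))$ layers.

It remains to choose the sizes. Take a sufficiently small constant $c=c(d,s)>0$. Let $\ell$ be the largest power of two with $\ell\le cL$. Let $N$ be the largest power of two with $(2N)^d\le cwL\ell$. Since $w\le L$, we have $\nu=O(\log L)$.

For $L\ge L_0(d,s)$, the number $\ell$ divides $(2N)^d$, and all steps fit in their allotted layers. Moreover, $N\ge c'(wL^2)^{1/d}$ with $c'=c'(d,s)>0$. This gives the stated bound. For $L<L_0$, the zero output has error at most $1$, and we enlarge $C$. □

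### B.6 Proof of Corollary 1

In each case, take $\mathcal E$ to consist of the pairs with $\beta_i^k\ne0$ and the pairs $(k-1,k)$.

*Part 1).* Here $M=O(L)$. Apply Theorem 1 with $\mathcal C\le M^2$, and Theorem 2 with $w=1$.

*Part 2).* Apply Theorem 1 with $\mathcal C\le4L^3$, and Theorem 2 with $w=\lfloor L/4\rfloor$. It remains to bound the VC dimension $v\ge1$ from below. By Sauer's lemma, at most $(en/v)^v$ sign vectors occur on $n\ge v$ points. This is at most $\frac12e^{n/8}$ once $n/v$ exceeds an absolute constant. Lemma 2 then gives $E_L\ge c\,v^{-1/d}$, so $v=\Omega(L^3)$.

*Part 3).* Theorem 2 applies with $w=\lfloor(L/2)^\gamma/2\rfloor$. For the lower bound, the connection with index $a$ in step $k$ has length at least $ak/(4w_k)$. Hence
$$\begin{aligned}S&\le L\log(3L)+\sum_{k=1}^L\sum_{a=1}^{w_k}\log\frac{12Lw_k}{ak}\\&\le L\log(3L)+L^\gamma\sum_{k=1}^L\log\frac{12eL}{k}=O(L^{1+\gamma}).\end{aligned}$$
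Apply Theorem 1 with $\mathcal C\le LS$.

*Part 4).* The iterates satisfy the identities
$$\mathbf x_l-\sum_{i<l}\alpha_i^l\mathbf x_i-\sum_{i<l}\beta_i^l\nabla f(\mathbf x_i)=0 .$$
Add multiples of these identities, for $l=k-1,\dots,1$ in turn, to the formula for $\mathbf x_k$. Since $\beta_{l-1}^l\ne0$, we can make the coefficient of every $\nabla f(\mathbf x_i)$ with $i<k$ nonzero. The iterates do not change, and the new skip coefficients $\tilde\alpha_i^k$ still sum to one.

Consider any network $\mathbf z_k=\mathbf z_{k-1}+\sum_{i<k}T_i^k(\mathbf z_i)$ with one unit per module. On the cube, its states are bounded in $\ell^\infty$ by some $R$. The rewritten architecture reproduces this network. On the connection $(i,k)$, it uses one unit for $T_i^k$ and $d$ units for
$$\big(\mathbf 1[i=k-1]-\tilde\alpha_i^k\big)\,\sigma\big(\mathbf z_i+(R,\dots,R)\big).$$
These $d$ units are affine on the relevant states. They replace the skip terms by $\mathbf z_{k-1}$, and their constant parts cancel when summed over $i$. Part 2) now gives the upper bound, and Theorem 1 gives the lower bound. □
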